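# A Midpoint Argument for Comparing the Shapley and Single-Sensor Anomaly Localization Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fang and Blum recently compared two tests for localizing a sensor anomaly. One thresholds a Shapley value built from log-likelihood ratios, and the other thresholds the log-likelihood ratio of the suspect sensor alone. We replace their separate two-sensor calculations by one observation: the Shapley value is the midpoint of the single-sensor and joint log-likelihood ratios. Whenever the two tests disagree at the Bayes threshold, the Shapley test therefore makes the optimum decision. This proves in a few lines that the Shapley test is never worse, and that it is strictly better for bivariate Gaussian data with any nonzero correlation, any nonzero constant attack and any priors. Their superiority claim for correlation near $1$ is a special case. Their inferiority claim for correlation near $-1$ is false. We also prove their results for Laplacian data and for Gaussian attacks, for exactly the priors under which these results are true.

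**Index Terms**—Shapley value, anomaly localization, likelihood ratio, probability of error

## I. Introduction

When a monitored system is attacked through its sensors, the operator needs to know which sensor to distrust. The Shapley value has been proposed for this task. It is expensive to compute, so Fang and Blum [1] asked whether it performs better than a single one of its terms.

Suppose $N$ sensors report $\mathbf x=(x_1,\ldots,x_N)^T$. The data come from class $C_0$ (no attack) or class $C_1$ (attack), with priors $\pi_0,\pi_1>0$. Let $f_j$ denote the probability density function (pdf) or mass function under $C_j$, with the same symbol used for marginals and conditionals. We work on a common support of $f_0$ and $f_1$, so that all logarithms below are finite. The classifier for a set $S$ of sensors is

$$v(S)=\ln\frac{f_1(\mathbf x_S)}{f_0(\mathbf x_S)},\qquad v(\emptyset)=0,$$

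and the Shapley value of sensor $i$ is

$$\phi(x_i)=\sum_{S\not\ni i}\frac{|S|!\,(N-|S|-1)!}{N!}\,\bigl(v(S\cup\{i\})-v(S)\bigr).\tag{1}$$

The *Shapley test* decides $C_1$ when $\phi(x_i)$ exceeds a threshold. The *$v(i)$ test* does the same with $v(i)$. Their error probabilities, each minimized over its own threshold, are denoted by $P_{e,\phi}$ and $P_{e,v}$.

Three comparisons are claimed in [1].

1. For independent sensors, the tests coincide [1, Thm. III.1].
2. For two sensors with correlation $\rho\ne0$ and an attack on sensor 1 only, the tests and their error probabilities differ in three Gaussian and Laplacian models [1, Thms. III.3–III.5].
3. For Gaussian data with equal variances, equal priors and a constant attack, $P_{e,\phi}<P_{e,v}$ when $\rho$ is near $1$, while $P_{e,\phi}>P_{e,v}$ when $\rho$ is near $-1$ [1, Thm. III.6].

**The second half of claim 3 is false.** We prove that $P_{e,\phi}<P_{e,v}$ for every $\rho\neq0$, with arbitrary variances and priors. The whole proof is contained in Theorems III.2 and III.3 below. It evaluates no error probability, takes no limit in $\rho$, and has no cases for the signs of $\rho$ or of the attack.

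We also prove claims 1 and 2. In two of the three models, claim 2 needs a condition on the priors that is not stated in [1]. We find the exact condition, which equal priors always satisfy.

## II. Literature Review

### A. The Shapley Value of an Additive Game

Formula (1) is due to Shapley [2]. It is classical that in an additive game each player receives its own worth. Blum, Fang and Freytag applied additivity to anomaly localization in [3, Thms. III.1 and III.2]. Our treatment of independent sensors is this same argument, and we claim no novelty for it.

### B. Moving a Decision Statistic Toward the Optimum One

The expression (3) below for the error probability is standard; see [4, Ch. II] and [5, Ch. 2]. It also appears in [1]. In forecast evaluation, the principle that a forecast lying between a competitor and the true value does at least as well as the competitor is called *order sensitivity*; see Nau [6], Ehm *et al.* [7], and Fissler and Ziegel [8]. Theorem III.2 is an instance of that principle, and we prove it directly. Our contribution is to notice that it governs the Shapley test, and to settle when the improvement is strict in the models of [1].

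### C. Statistical Analysis of Shapley-Based Localization

The closest work is [1], and we know of no other proofs of its results for dependent sensors. For claim 2, it expands $\phi(x_1)$ in each model and shows that the result depends on $x_2$. It then passes from different decision regions to different error probabilities. That step needs an argument, since two regions can have the same error probability. For claim 3, it approximates one noise sample by plus or minus the other and compares Gaussian tail probabilities. We use none of the theorems of [1].

## III. Analytical Results

### A. Independent Sensors

**Theorem III.1.** *If $x_1,\ldots,x_N$ are independent under each class, then $\phi(x_i)=v(i)$ for every $i$. The two optimized tests are therefore identical.*

*Proof.* By independence, $v(S)=\sum_{j\in S}v(j)$, so every difference in (1) equals $v(i)$. The weights add to one, since the sets of each size $0,\ldots,N-1$ have total weight $1/N$. ∎

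### B. Dependent Sensors

From now on we make two assumptions, both of which hold in all the dependent models of [1].

1. There are two sensors, and sensor 1 is under test.
2. The marginal distribution of $x_2$ is the same under both classes, so $v(2)=0$.

Write $u=v(1)$, $w=v(1,2)$ and $\phi=\phi(x_1)$. Then (1) becomes

$$\phi=\frac{u+w}{2}.\tag{2}$$

Put $\tau=\ln(\pi_0/\pi_1)$ and

$$V=\{\mathbf x:u>\tau\},\qquad F=\{\mathbf x:\phi>\tau\},\qquad D=(F\setminus V)\cup(V\setminus F).$$

Thus $D$ is the set on which the two tests disagree when both use the threshold $\tau$.

**Theorem III.2.** *Under assumptions 1 and 2, $P_{e,\phi}\le P_{e,v}$. The inequality is strict if $D$ has positive probability.*

*Proof.* Let $g=\pi_1f_1-\pi_0f_0$, which has the sign of $w-\tau$. A test that decides $C_1$ on a region $\Gamma$ has error probability

$$p_e(\Gamma)=\pi_0\int_\Gamma f_0+\pi_1\Bigl(1-\int_\Gamma f_1\Bigr)=\pi_1-\int_\Gamma g,\tag{3}$$

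with sums in place of integrals for discrete data. Integrating $x_2$ out of $g$ leaves a function with the sign of $u-\tau$. Hence $V$ is optimum among regions defined by $x_1$ alone, and $P_{e,v}=p_e(V)$.

By (2), $w-\tau=2(\phi-\tau)-(u-\tau)$. So $g>0$ on $F\setminus V$ and $g<0$ on $V\setminus F$. Since $P_{e,\phi}\le p_e(F)$,

$$P_{e,v}-P_{e,\phi}\ \ge\ \int_{F\setminus V}g-\int_{V\setminus F}g\ =\ \int_D|g|.\tag{4}$$

The last integrand is positive throughout $D$, which gives both statements. ∎

It remains only to check that the tests sometimes disagree. Let

$$\boldsymbol\Sigma=\begin{pmatrix}\sigma_1^2&\rho\sigma_1\sigma_2\\ \rho\sigma_1\sigma_2&\sigma_2^2\end{pmatrix},\qquad \sigma_1,\sigma_2>0,\quad 0<|\rho|<1,$$

and let $\|\mathbf x\|=(\mathbf x^T\boldsymbol\Sigma^{-1}\mathbf x)^{1/2}$. Under $C_1$, the vector $\mathbf a=(A,0)^T$ is added to data drawn from $f_0$. The models of [1, Thms. III.3–III.5] are, in order:

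- **Model 1.** $f_0$ is $\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma)$, and $A\ne0$ is constant.
- **Model 2.** $f_0(\mathbf x)\propto e^{-\|\mathbf x\|/2}$ (bivariate Laplacian), and $A\neq0$ is constant.
- **Model 3.** $f_0$ is $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$, and $A\sim\mathcal N(\mu_A,\sigma_A^2)$ is independent of the unattacked data, with $\sigma_A>0$.

#### 1) Gaussian Data with a Constant Attack

**Theorem III.3.** *In Model 1, $P_{e,\phi}<P_{e,v}$ for all priors and for either sign of $\rho$.*

*Proof.* Here $u=A(x_1-\mu_1-A/2)/\sigma_1^2$ and $w=\mathbf a^T\boldsymbol\Sigma^{-1}(\mathbf x-\boldsymbol\mu-\mathbf a/2)$. The coefficient of $x_2$ in $w$ is $A(\boldsymbol\Sigma^{-1})_{12}\neq0$. By (2), $V$ and $F$ are half-planes with nonparallel boundaries. So $D$ contains an open wedge, and Theorem III.2 applies. ∎

Tests with unequal error probabilities must differ on a set of positive probability. We have thus proved [1, Thm. III.3] and part 1 of [1, Thm. III.6], and disproved part 2.

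*Remark.* A symmetry confirms that the sign of $\rho$ cannot matter. Recording $-x_2$ in place of $x_2$ turns $\rho$ into $-\rho$ and changes no likelihood ratio, so both error probabilities are even in $\rho$. The proof of part 2 in [1] takes $A>0$ and treats the coefficient $b=A\rho/(2(1-\rho^2)\sigma^2)$ as positive, but $b<0$ when $\rho<0$.

#### 2) Laplacian Data and Gaussian Attacks

One argument handles the other two models whenever the $v(1)$ test makes use of its data.

**Theorem III.4.** *In Models 2 and 3, $P_{e,\phi}<P_{e,v}$ whenever $V$ is neither empty nor all of $\mathbb R^2$. This includes the case of equal priors.*

*Proof.* The joint and marginal pdfs are positive and continuous, so $u$ and $\phi$ are continuous. Let $\kappa$ be a boundary point of $\{x_1:u>\tau\}$. On the line $x_1=\kappa$ we have $u=\tau$, so (2) gives

$$\phi-\tau=\frac{w-u}{2}=\frac12\ln\frac{f_1(x_2\mid x_1=\kappa)}{f_0(x_2\mid x_1=\kappa)}.\tag{5}$$

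The two conditional pdfs in (5) are different. With $c=\rho\sigma_1\sigma_2\neq0$:

- in Model 2, their unique peaks are at $c(\kappa-A)/\sigma_1^2$ and $c\kappa/\sigma_1^2$;
- in Model 3, their variances are $\sigma_2^2-c^2/(\sigma_1^2+\sigma_A^2)$ and $\sigma_2^2-c^2/\sigma_1^2$.

Both integrate to one, so (5) is negative at some point of the line. That point is on the boundary of $V$. Hence $V\cap\{\phi<\tau\}$ is a nonempty open subset of $D$, and Theorem III.2 applies.

For equal priors, $\tau=0$. The two marginal pdfs of $x_1$ differ and both integrate to one, so $u$ takes both signs and the hypothesis on $V$ holds. ∎

No priors are specified in [1, Thms. III.4 and III.5]. The next theorem settles the remaining unequal priors and shows exactly when those two statements are true.

**Theorem III.5.** *In Models 2 and 3, $P_{e,\phi}<P_{e,v}$ if $\inf w<\tau<\sup w$, and $P_{e,\phi}=P_{e,v}$ otherwise. The condition for strict inequality is*

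$$|\tau|<\frac{|A|}{2\sigma_1\sqrt{1-\rho^2}}\qquad\text{in Model 2},\tag{6}$$

$$\tau>-\frac12\ln\Bigl(1+\frac{\sigma_A^2}{\sigma_1^2(1-\rho^2)}\Bigr)-\frac{\mu_A^2}{2\sigma_A^2}\qquad\text{in Model 3}.\tag{7}$$

*Proof.* We first find the range of $w$ and show that

$$\sup(u+w)=\sup u+\sup w,\qquad \inf(u+w)=\inf u+\inf w.\tag{8}$$

In Model 2, we may assume $A>0$, replacing $\mathbf x$ by $-\mathbf x$ if necessary. Since $w=(\|\mathbf x\|-\|\mathbf x-\mathbf a\|)/2$, the triangle inequality gives $|w|\le\|\mathbf a\|/2$, which is the bound in (6). On the axis $x_2=0$, we have $w=\|\mathbf a\|/2$ for all $x_1\ge A$ and $w=-\|\mathbf a\|/2$ for all $x_1\le0$. Marginals of log-concave pdfs are log-concave [9], so $u=\ln f_0(x_1-A)-\ln f_0(x_1)$ is nondecreasing. Letting $x_1\to\pm\infty$ along the axis gives (8).

In Model 3, let $r=x_1-\rho\sigma_1x_2/\sigma_2$ and $s^2=\sigma_1^2(1-\rho^2)$. Under both classes, $r$ is independent of $x_2$. Its distribution is $\mathcal N(0,s^2)$ under $C_0$ and $\mathcal N(\mu_A,s^2+\sigma_A^2)$ under $C_1$. Therefore

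$$w=-\frac12\ln\Bigl(1+\frac{\sigma_A^2}{s^2}\Bigr)+\frac{r^2}{2s^2}-\frac{(r-\mu_A)^2}{2(s^2+\sigma_A^2)}.$$

This quadratic is unbounded above. Its minimum, at $r=-\mu_As^2/\sigma_A^2$, is the right side of (7). Since $\rho\ne0$, the pair $(x_1,r)$ ranges over all of $\mathbb R^2$. As $u$ depends only on $x_1$ and $w$ only on $r$, (8) follows.

Now suppose $\inf w<\tau<\sup w$. By Theorem III.4, two cases remain.

- *$V$ is empty.* Then $P_{e,v}=\pi_1$ and $M=\sup u$ is finite. The Shapley region $\{u+w>M+\tau\}$ is open, and it is nonempty by (8). On it $w>\tau$, so $g>0$. By (3), its error probability is less than $\pi_1$.
- *$V=\mathbb R^2$.* Then $P_{e,v}=\pi_0$ and $m=\inf u$ is finite. Take the Shapley region $\Gamma=\{u+w>m+\tau\}$. On its complement $g\le0$, with $g<0$ on the open set $\{u+w<m+\tau\}$, which is nonempty by (8). By (3), $p_e(\Gamma)=\pi_0+\int_{\Gamma^c}g<\pi_0$.

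Finally, if $\tau\le\inf w$ or $\tau\ge\sup w$, then $g$ never changes sign. By (3), a constant decision is optimum among all tests. The region $V$ does at least as well as a constant decision, so $P_{e,v}\le P_{e,\phi}$. Theorem III.2 then gives equality. ∎

## IV. Numerical Results

The proofs above do not depend on this section. We include it because Theorem III.3 conflicts with simulations reported in [1].

Consider Model 1 with equal priors and $\sigma_1=\sigma_2=\sigma$. By (2), $\phi$ is an affine function of $(2-\rho^2)x_1-\rho x_2$. This Gaussian statistic has variance $\sigma^2(1-\rho^2)(4-3\rho^2)$, and the attack shifts its mean by $(2-\rho^2)A$. Let $Q$ be the standard Gaussian tail probability and let $\delta=|A|/(2\sigma)$. Then

$$P_{e,v}=Q(\delta),\qquad P_{e,\phi}=Q\!\left(\frac{\delta\,(2-\rho^2)}{\sqrt{(1-\rho^2)(4-3\rho^2)}}\right),\qquad P_e^*=Q\!\left(\frac{\delta}{\sqrt{1-\rho^2}}\right).\tag{9}$$

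Here $P_e^*$ is the error probability of the region $\{w>\tau\}$, which by (3) is the minimum over all tests.

**Table I.** Values of (9) for $\sigma=2$ and $A=3$.

| $\rho$ | $P_{e,v}$ | $P_{e,\phi}$ | $P_e^*$ | $P_{e,\phi}$ reported in [1, Table II] |
|---:|---:|---:|---:|---:|
| $-0.9$ | 0.227 | 0.051 | 0.043 | 0.3452 |
| $-0.8$ | 0.227 | 0.119 | 0.106 | 0.3136 |
| $0.8$ | 0.227 | 0.119 | 0.106 | 0.0305 |
| $0.9$ | 0.227 | 0.051 | 0.043 | 0.0020 |

The reported values for $\rho>0$ lie far below $P_e^*$, so no test can attain them in the stated model. All four reported values are reproduced to within $2\times10^{-4}$ if the same statistic is applied to data shifted by $(A,-A)^T$ instead of $(A,0)^T$. This may explain the discrepancy, although we have not seen the simulation code.

## V. Conclusion

With log-likelihood ratio classifiers, the Shapley value equals $v(i)$ for independent sensors. For two sensors of which only the first can be attacked, it lies halfway between $v(1)$ and the optimum statistic $v(1,2)$, so the Shapley test cannot be worse than the $v(1)$ test. In all three dependent models of [1] it is strictly better, unless the priors are so unequal that no test improves on a constant decision. In particular, switching to $v(1)$ under negative correlation, as suggested in [1], increases the probability of error.

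These conclusions do not make the Shapley test optimum, since thresholding $v(1,2)$ is always at least as good. They also do not cover larger dependent networks, or the false alarms caused by an attack on the other sensor that were examined in [3].
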